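# A Short Proof of Invariance for Reversible Jump PDMP Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reversible jump samplers based on piecewise deterministic Markov processes (PDMPs) drop a variable from the model when its coefficient reaches zero, and restore it at a random time. Chevallier, Fearnhead and Sutton gave balance conditions under which these moves preserve the posterior. We give a short proof of their result. Boundary hits are counted by a one-dimensional substitution along the path. The sampler is then compared with a process that proposes every change of model but carries out none, and invariance follows by summing a first-jump decomposition. The argument uses no Feller property, core or integration by parts. It treats discrete and continuous velocities together, and also covers Gaussian velocities.

## 1 Introduction

Samplers based on PDMPs, such as the Bouncy Particle Sampler (Bouchard-Côté et al., 2018) and ZigZag (Bierkens et al., 2019), are now an established alternative to reversible MCMC. Chevallier et al. (2020), henceforth CFS, extended them to variable selection. They take a valid sampler for each model and link these by moves that remove or add one variable. Their main result is that balancing the two moves gives the correct invariant distribution.

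The argument of CFS has two parts. Their Theorem 1 is an identity that any stationary distribution satisfies. Its proof combines two theorems of Davis (1993), a small-time analysis, and a flux formula obtained by enclosing flow tubes between cylinders. Their Theorems 2 and 3 then show that, under the balance conditions, the target satisfies this identity.

Getting back from the identity to invariance takes more work. This was supplied by Chevallier et al. (2023, 2024), who prove strong continuity of the semigroup on a separating class of functions and then integrate by parts on the domain of the generator. Shiba et al. (2026) extend that approach using a Gauss–Green formula along the flow. For the related sticky ZigZag, Bierkens et al. (2023) establish the Feller property and then also work with the generator.

The aim of this paper is to prove both the identity and invariance directly. Our count of boundary hits is a form of Rice's formula. The closest result is that of Borovkov and Last (2012), whose hypotheses exclude processes that jump both onto and off the surface, as these samplers do. We use a one-sided version of the counting formula of Kac (1943), which they mention as motivation.

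For invariance, we use the fact that the sampler with its model moves switched off is already stationary. The resulting calculation is a probabilistic form of Duhamel's formula. It is related to classical arguments for Markov chains (see Kelly, 1983), and to the link between a PDMP and its jump chain (Costa, 1990).

Sections 2 and 3 give the setting and the theorems, and Section 4 applies them. The proofs are in the appendix.

## 2 PDMP Samplers and Model Choice

### 2.1 Variable Selection

There are $d$ covariates. Model $k$ selects a subset of them, and its parameters lie in the corresponding coordinate subspace $\mathcal X^k\subset\mathbb R^d$. The posterior has density $\pi_k$ on $\mathcal X^k$. We write $(i,j)\in\mathcal T$ if model $j$ is model $i$ with one variable removed, and $l$ always denotes that variable.

### 2.2 PDMP Samplers

The sampler for model $k$ has states $z=(x,v)\in E_k=\mathcal X^k\times\mathcal V^k$. The velocity space is closed. It is either a finite set with counting measure, or a smooth manifold with surface or Lebesgue measure.

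Between events the state follows the flow $\phi_r$ of $\dot x=v$, $\dot v=\Phi(x,v)$, with $\Phi$ smooth. Events occur at rate $\lambda(z)$ and change the velocity, but not the position, according to a kernel $q$. If $Df$ is the derivative of $f$ along the flow, the extended generator is

$$\mathcal A_kf(z)=Df(z)+\lambda(z)\int[f(z')-f(z)]\,q(dz'|z).$$

As in CFS, we are given that this sampler is non-explosive and preserves a measure $\nu_k$, which has a density and has $x$-marginal $\pi_k$. The target is the probability measure $\nu=\sum_k\nu_k$ on the disjoint union $E$ of the $E_k$. A measure and its density share a symbol.

We use two basic properties of a PDMP $Z$ (Davis, 1993, Sections 25–26). One is the strong Markov property. The other is the compensation formula. If events of some type occur at rate $\lambda$, and each draws a point $w_s$ from a kernel $q$, then for any stopping time $\tau$ and measurable $\psi\ge0$,

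$$\mathbb E\sum_{\text{events }s\le\tau}\psi(s,Z_{s-},w_s)=\mathbb E\int_0^\tau\lambda(Z_s)\int\psi(s,Z_s,w)\,q(dw|Z_s)\,ds.\tag{1}$$

## 3 Reversible Jump PDMP Samplers

For $(i,j)\in\mathcal T$ let $\Gamma_{i,j}=\{z\in E_i:x_l=0\}$, so that the normal component of the velocity is $v_l$. A time $s>0$ is a *hit* of $\Gamma_{i,j}$ if $Z_{s-}$ lies in $\Gamma_{i,j}$ and has $v_l\ne0$. Let $H_{i,j}$ be the set of these times. As Davis's construction requires, hits do not accumulate along a flow line.

The reversible jump sampler $Z=(X,V)$ runs the sampler of its current model, with two further moves.

* **Death.** At a hit of $\Gamma_{i,j}$, with probability $p_{i,j}$, it jumps from $z$ to $g_{i,j}(z)\in E_j$.
* **Birth.** From $z\in E_j$, at rate $\beta_{i,j}(z)$, it jumps to a point of $g_{i,j}^{-1}(\{z\})\subset\Gamma_{i,j}$ drawn from $Q_{i,j}(\cdot|z)$.

Neither move changes the position. Following CFS, we assume throughout that the event rates, $\lambda$ and $\beta_{i,j}$, are bounded on compact sets.

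**Remark 1.** Any fixed rule may be used when two boundaries are hit at once. Appendix A.1 shows that such hits have probability zero for the stationary processes we consider, as do contacts with $v_l=0$.

### 3.1 Invariant distribution

As $\Gamma_{i,j}$ is a null set, we must say what the value of a density on it means. Let

$$S_\epsilon=\{z\in E_i:|x_l|<\epsilon,\ x_lv_l<0\}$$

be the thin slab of states moving towards $\Gamma_{i,j}$. The *boundary values* of a density $\mu$ are defined by

$$\int_{\Gamma_{i,j}}h(z)\mu(z)|v_l|\,dz=\lim_{\epsilon\to0}\frac1\epsilon\int_{S_\epsilon}h\,|v_l|\,d\mu\tag{2}$$

for all continuous $h$ with compact support in $E_i\cap\{v_l\neq0\}$. If the density is continuous, as in the proof given by CFS, these are its ordinary values. We do not assume continuity: Lemma 1 shows that boundary values exist in both of the following theorems.

**Theorem 1** (CFS, Theorem 1). *Let each $\mathcal V^k$ be bounded, and let $\mu$ be a stationary distribution of $Z$ with a density on each $E_k$. Then for all $f\in\mathcal F$,*

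$$\begin{aligned}0={}&\sum_k\int_{E_k}\mathcal A_kf\,d\mu+\sum_{(i,j)\in\mathcal T}\int_{\Gamma_{i,j}}p_{i,j}[f(g_{i,j}(z))-f(z)]\,\mu(z)|v_l|\,dz\\&+\sum_{(i,j)\in\mathcal T}\int_{E_j}\beta_{i,j}(z)\Big(\int[f(z')-f(z)]\,Q_{i,j}(dz'|z)\Big)\mu(dz).\end{aligned}\tag{3}$$

Here $\mathcal F$ consists of the bounded measurable functions that are absolutely continuous along the flow and for which the outer integrals in (3) converge absolutely. Remark 2 covers functions that are unbounded or that jump across $\Gamma_{i,j}$.

To state the balance conditions, parameterise $\Gamma_{i,j}$ by a bijection $z'=G_{i,j}(\alpha,z)$, where $\alpha\in U\subset\mathbb R$, $z\in E_j$ and $g_{i,j}(z')=z$. Write $dz'=|J_{i,j}(\alpha,z)|\,d\alpha\,dz$. For continuous velocities $J_{i,j}$ is the Jacobian. For discrete velocities $J_{i,j}=1$ and $d\alpha$ is counting measure.

Let $\nu_{i,j}(z')=\nu(z')|v'_l|$ on $\Gamma_{i,j}$, and let $\bar\nu_{i,j}$ be the density of its image under $g_{i,j}$. The conditions are

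$$\beta_{i,j}(z)=p_{i,j}\frac{\bar\nu_{i,j}(z)}{\nu(z)},\qquad Q_{i,j}(\alpha|z)=\frac{\nu_{i,j}(G_{i,j}(\alpha,z))\,|J_{i,j}(\alpha,z)|}{\bar\nu_{i,j}(z)},\tag{4}$$

read with denominators cleared wherever these vanish.

**Theorem 2.** *Suppose (4) holds for all $(i,j)\in\mathcal T$.*

*(a) The identity (3) holds with $\mu=\nu$.*

*(b) Suppose also that each $\mathcal V^k$ is bounded, or that each $\int\beta_{i,j}\,d\nu_j$ is finite. If $Z_0\sim\nu$, then $Z$ does not explode and $Z_t\sim\nu$ for all $t$.*

Part (a) is Theorems 2 and 3 of CFS. Part (b) is invariance itself, and its proof does not go through (3).

## 4 Example Samplers

Take each $\pi_k$ positive and continuously differentiable. For the samplers below, $\alpha=v_l$ has some law $\rho$ under model $i$. It is independent of the velocity that remains after a death, and that velocity has the law required by model $j$. In the coordinates $(\alpha,z)$, the measure $\nu_{i,j}$ is therefore $\{\pi_i(x)/\pi_j(x)\}\,|\alpha|\,\rho(d\alpha)\,\nu_j(dz)$. With $\bar\alpha=\int|\alpha|\,\rho(d\alpha)$, condition (4) becomes

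$$\beta_{i,j}=p_{i,j}\,\bar\alpha\,\frac{\pi_i(x)}{\pi_j(x)},\qquad Q_{i,j}(d\alpha|z)=\frac{|\alpha|\,\rho(d\alpha)}{\bar\alpha}.$$

### 4.1 ZigZag Sampler

A death deletes $v_l$, and $\rho$ is uniform on $\{-1,1\}$. So $\bar\alpha=1$, and a birth picks either sign with probability $1/2$.

### 4.2 Bouncy Particle Sampler

For velocities on the unit sphere, a death deletes $v_l$ and renormalises. Suppose model $j$ has $n\ge1$ variables; the case $n=0$ is the same as ZigZag. If $A_n$ is the area of the unit sphere in $\mathbb R^n$, then $\rho$ has density $(A_n/A_{n+1})(1-\alpha^2)^{(n-2)/2}$ on $(-1,1)$. Hence $\bar\alpha=2A_n/(nA_{n+1})$.

For Gaussian velocities, a death deletes $v_l$. We get $\bar\alpha=\sqrt{2/\pi}$ and $Q_{i,j}(\alpha|z)=\frac12|\alpha|e^{-\alpha^2/2}$, which corrects the normalising constant in Proposition 2 of CFS. With independent spike-and-slab priors $\beta_{i,j}$ is constant, so Theorem 2(b) applies without truncating the velocities.

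## 5 Discussion

The main step in our proof of invariance needs only that the proposed moves, taken together, have the same distribution of starting points as of destinations. Reversibility of the moves is one way to arrange this.

Like CFS, we take the validity of the within-model samplers as given; see Durmus et al. (2021) and Holderrieth (2021) for that question. We have not considered ergodicity, or the more general boundaries treated by Chevallier et al. (2024) and Shiba et al. (2026).

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Both theorems use the following count of hits.

**Lemma 1.** *Let $Z$ be stationary, with a law $\mu$ that has a density. Suppose that the number of jumps made from any given compact set during $(0,1]$ has finite mean. Then $\mu$ has boundary values, and for measurable $\psi\ge0$,*

$$\mathbb E\sum_{s\in H_{i,j}}\psi(s,Z_{s-})=\int_0^\infty\!\!\int_{\Gamma_{i,j}}\psi(s,z)\,\mu(z)|v_l|\,dz\,ds.\tag{5}$$

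*Proof.* Take $h$ as in (2), fix $t>0$, and set

$$N_\epsilon=\frac1\epsilon\int_0^t h(Z_s)\,|V^l_s|\,1\{Z_s\in S_\epsilon\}\,ds.$$

Let $K$ be a compact neighbourhood of the support of $h$ on which $v_l\ne0$. The vector field is bounded on $K$. So, for some $\delta>0$, any flow segment of duration at most $\delta$ that meets the support of $h$ lies in $K$.

Cut $(0,t]$ at the jump times and at the multiples of $\delta$. On a piece $(a,b]$ the path follows one flow segment, from $Z_a$ to $Z_{b-}$. Only segments that meet the support of $h$ matter. On such a segment $v_l$ has constant sign, which by symmetry we take to be positive. Substituting $y=X^l_s$, the piece contributes

$$\frac1\epsilon\int_{(X^l_a,\,X^l_b)\,\cap\,(-\epsilon,\,0)}h\,dy$$

to $N_\epsilon$, where $h$ is evaluated at the point of the segment with $x_l=y$.

This contribution is bounded by $\|h\|_\infty$. The piece contains a hit exactly when $X^l_a<0\le X^l_b$, and then the contribution tends to the value of $h$ at the hit as $\epsilon\to0$. Otherwise it is zero for small $\epsilon$. Each piece that matters ends at $t$, at a multiple of $\delta$, or with a jump from $K$, so their number has finite mean. Dominated convergence and stationarity now give

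$$\mathbb E\sum_{s\in H_{i,j},\,s\le t}h(Z_{s-})=\lim_{\epsilon\to0}\mathbb EN_\epsilon=t\lim_{\epsilon\to0}\frac1\epsilon\int_{S_\epsilon}h\,|v_l|\,d\mu.$$

As $t$ and $h$ are arbitrary, the points $(s,Z_{s-})$ for $s\in H_{i,j}$ have mean measure $ds\,\sigma(dz)$. Here $\sigma$ is locally finite on $\Gamma_{i,j}\cap\{v_l\ne0\}$, and $\int h\,d\sigma$ is the limit in (2).

It remains to show that $\sigma$ has a density. Let $B\subset\Gamma_{i,j}$ be null. The states that flow into $B$ form a null subset of $E_i$, since $(z,r)\mapsto\phi_{-r}(z)$ is a smooth map between spaces of equal dimension. By stationarity, $Z$ almost surely spends zero time in these states. But a hit in $B$ is preceded by an interval of time spent in them, so $\sigma(B)=0$. Dividing the density of $\sigma$ by $|v_l|$ gives boundary values that satisfy (2) and (5). ∎

This also justifies Remark 1. Points on two boundaries are null in $\Gamma_{i,j}$. States that flow into $\{x_l=v_l=0\}$ are critical values of the map above, so they are null by Sard's theorem and the same reasoning applies.

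*Proof of Theorem 1.* We first check the hypothesis of Lemma 1. Speeds are bounded, so a path that jumps from a given compact set during $(0,1]$ stays in a fixed larger compact set $K$ throughout $[0,1]$. Let $M$ count the within-model events and births made from $K$ during $(0,1]$. The rates are bounded on $K$, so $\mathbb EM<\infty$ by (1). Deaths outnumber births by at most $d$, so such a path has at most $2M+d$ jumps.

Now let $\tau_n$ be the time of the $n$th jump or hit, or $1$ if that is earlier. Then

$$f(Z_{\tau_n})-f(Z_0)=\int_0^{\tau_n}Df(Z_s)\,ds+\sum_{s\le\tau_n}[f(Z_s)-f(Z_{s-})],$$

and the sum has at most $n$ bounded terms. Write $\mathcal Lf$ for the sum of the integrands in the first and third terms of (3). Apply (1) to the within-model events and the births, and average over the decision made at each hit. This gives

$$\mathbb E[f(Z_{\tau_n})-f(Z_0)]=\mathbb E\int_0^{\tau_n}\mathcal Lf(Z_s)\,ds+\sum_{(i,j)\in\mathcal T}\mathbb E\sum_{s\in H_{i,j},\,s\le\tau_n}p_{i,j}[f(g_{i,j}(Z_{s-}))-f(Z_{s-})].$$

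Let $n\to\infty$, so that eventually $\tau_n=1$. The left side tends to $0$ by stationarity. By stationarity, (5) and the definition of $\mathcal F$, dominated convergence applies to the right side, and its limit is the right side of (3). ∎

**Remark 2.** Davis's construction allows $f$ to jump across $\Gamma_{i,j}$, from an incoming limit $f^-(z)$ to the value $f(z)$. The proof is unchanged, except that the mean increment at a hit becomes $p_{i,j}f(g_{i,j}(z))+(1-p_{i,j})f(z)-f^-(z)$. The theorem also holds for unbounded $f$, provided $|Df|$ and the absolute increments $|f(z')-f(z)|$ are integrable in each term of (3). To see this, apply it to $n\tanh(f/n)$ and use dominated convergence.

### A.2 Proof of Theorem 2

Multiplying the two conditions in (4) gives

$$\beta_{i,j}(z)\,\nu(z)\,Q_{i,j}(\alpha|z)=p_{i,j}\,\nu_{i,j}(G_{i,j}(\alpha,z))\,|J_{i,j}(\alpha,z)|.$$

With $z'=G_{i,j}(\alpha,z)$, this is an equality of measures on pairs of states:

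$$\beta_{i,j}(z)\,\nu_j(dz)\,Q_{i,j}(dz'|z)=p_{i,j}\,\nu_{i,j}(dz')\,\delta_{g_{i,j}(z')}(dz).\tag{6}$$

Let $Y$ be the process that runs the within-model samplers and never changes model. It is stationary under $\nu$. By (1), its mean number of jumps per unit time from a compact set $K$ is $\int_K\lambda\,d\nu<\infty$, so Lemma 1 applies to it.

*Proof of (a).* The calculation with $\tau_n$ in A.1, applied to $Y$, shows that the first term of (3) vanishes. Integrating $f(z')-f(z)$ against (6) shows that the other two terms cancel. ∎

*Proof of (b).* Along the path of $Y$, generate births and deaths by the rules of Section 3, but only record them. Let $T_1<T_2<\cdots$ be the times of these proposals and $W_1,W_2,\dots$ their destinations, and set $T_0=0$. In bounded time $Y$ has finitely many hits and stays in a compact set, so $T_n\to\infty$.

Start $Y$ from $\nu$. By (5) for deaths and (1) for births, the points $(T_n,Y_{T_n},W_n)$, $n\ge1$, have mean measure $ds\,\kappa(dz,dw)$, where

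$$\kappa(dz,dw)=\sum_{(i,j)\in\mathcal T}\Big\{p_{i,j}\,\nu_{i,j}(dz)\,\delta_{g_{i,j}(z)}(dw)+\beta_{i,j}(z)\,\nu_j(dz)\,Q_{i,j}(dw|z)\Big\}.$$

By (6), exchanging $z$ and $w$ exchanges the two terms in braces. So the two marginals of $\kappa$ are the same measure, $m$ say.

Let $f\ge0$ be bounded and measurable, with compact support. Put $P_tf(z)=\mathbb E_zf(Z_t)$, where a path that has exploded contributes $0$. The sampler behaves like $Y$ until the first proposal and then restarts from $W_1$. Hence

$$P_tf(z)=\mathbb E_z[f(Y_t);\,t<T_1]+\mathbb E_z[P_{t-T_1}f(W_1);\,T_1\le t].\tag{7}$$

Use (7) with $(t-T_n,Y_{T_n})$ in place of $(t,z)$. By the strong Markov property at $T_n$,

$$\begin{aligned}\mathbb E_\nu[P_{t-T_n}f(Y_{T_n});\,T_n\le t]={}&\mathbb E_\nu[f(Y_t);\,T_n\le t<T_{n+1}]\\&+\mathbb E_\nu[P_{t-T_{n+1}}f(W_{n+1});\,T_{n+1}\le t].\end{aligned}$$

All terms are non-negative, so we may sum over $n\ge0$. Using the first marginal of $\kappa$ on the left, the second on the right, and $Y_t\sim\nu$, we get

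$$\nu(P_tf)+\int_0^t m(P_{t-s}f)\,ds=\nu(f)+\int_0^t m(P_{t-s}f)\,ds.\tag{8}$$

We need only check that the common integral is finite. Moves preserve the position, so (6) gives

$$m\{|x|\le R\}=2\sum_{(i,j)\in\mathcal T}\int_{|x|\le R}\beta_{i,j}\,d\nu_j,\qquad 0<R\le\infty.$$

If the $\beta_{i,j}$ are integrable, then $m$ is finite. If instead the velocities are bounded, the functions $P_sf$ for $s\le t$ all vanish outside some compact set $\{|x|\le R\}$. The $\beta_{i,j}$ are bounded on this set, so it has finite $m$-measure.

In either case (8) gives $\nu(P_tf)=\nu(f)$. By monotone convergence this holds for all measurable $f\ge0$. Taking $f=1$ rules out explosion, and so $Z_t\sim\nu$. ∎

**Remark 3.** The extra hypothesis in (b) can be replaced by non-explosion from $\nu$. Let $P^{(N)}_t$ count only paths with fewer than $N$ changes of model, and put $I_N=\int_0^tm(P^{(N)}_sf)\,ds$. Then (7) holds with $P^{(N+1)}$ on the left and $P^{(N)}$ on the right, and the same summation gives

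$$\nu(P^{(N+1)}_tf)+I_{N+1}=\nu(f)+I_N.$$

As $I_0=0$, every $I_N$ is finite. As $I_{N+1}\ge I_N$, letting $N\to\infty$ gives $\nu P_t\le\nu$. Without explosion both sides are probability measures, so they are equal.
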